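# Detection boundaries of graph-based change-point tests for data with repeated observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based change-point tests handle repeated observations by averaging over, or taking the union of, the optimal graphs generated by a graph on the distinct values. We determine the worst-case power of the weighted, generalized and max-type scans of Song and Chen for $n$ independent observations in $\{0,1\}^d$, such as networks, under the Hamming distance. A single change of size $\epsilon$ in total variation occurs away from the ends, and $n,d\to\infty$. With the nearest neighbor link, and $\epsilon$ bounded away from one, the averaging tests have detection boundary $n\epsilon^2\asymp 3^d/d$, although there are only $2^d$ possible values. This rate comes from an extremal result: the largest number of edges in the union of all minimum spanning trees of a subset of the cube is of order $3^d/d$. With a single spanning tree, $n\epsilon^2$ of order $2^d$ suffices. When $\epsilon\to0$, no graph between a minimum spanning tree and the nearest neighbor link does better. For $d\ge3$, the union tests on the nearest neighbor link, calibrated by permutation, have worst-case power at most their level for every $n$.

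## 1 Introduction

### 1.1 Background

Many data sequences consist of binary objects, such as daily contact networks or haplotypes. Let $y_1,\ldots,y_n\in\{0,1\}^d$ be independent. For networks, $d$ is the number of pairs of nodes. We test the null hypothesis of a common distribution against

$$H_1:\quad y_i\sim F_0\ \ (i\le\tau),\qquad y_i\sim F_1\ \ (i>\tau).$$

The size of the change is the total variation distance $\mathrm{TV}(F_0,F_1)$.

The best possible sample size is known when $\tau/n$ stays away from 0 and 1. Chan et al. (2014) showed that two distributions on $2^d$ values at distance $\epsilon$ can be told apart, with fixed error probabilities, from an order of

$$\max\big(2^{d/2}\epsilon^{-2},\ 2^{2d/3}\epsilon^{-4/3}\big)\tag{1}$$

observations, and that this order is necessary. Their test can be applied to an initial and a final block of the sequence. It does not use the similarity between values.

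### 1.2 Graph-based methods with repeated observations

The scans of Chen and Zhang (2015) and Chu and Chen (2019) exploit similarity through a graph, such as the minimum spanning tree (MST). Ties make this graph ambiguous. Song and Chen (2022), building on Chen and Zhang (2013) and Zhang and Chen (2022), start from a graph $C_0$ on the distinct values and define averaging and union statistics. In their simulations and data analysis, $C_0$ is the nearest neighbor link (NNL), the union of all MSTs on the distinct values. Their theory concerns the null distribution.

An example shows why power needs a separate study. Take uniformly random networks on six nodes, with 5 edges in the first half of the sequence and 10 edges in the second. There are 6,006 such networks. Once all have appeared, the NNL has 150,150 edges within the two halves and 756,756 edges between them. The averaging statistic treats every edge between the halves as evidence of homogeneity. Table 1 shows that this obvious change makes the weighted statistic strongly negative up to $n=600{,}600$.

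**Table 1.** The weighted averaging statistic at the true change-point when each network appears $m$ times, evaluated from the exact formulas and rounded. Large positive values indicate a change.

| $m$ | 20 | 50 | 100 | 150 |
|---|---|---|---|---|
| $n$ | 120,120 | 300,300 | 600,600 | 900,900 |
| $Z_w(\tau)$ | −4230 | −2840 | −110 | 2640 |

### 1.3 Our contribution

We find the exact order of this effect. For $\epsilon$ bounded away from one, the three averaging scans on the NNL have detection boundary $n\epsilon^2\asymp3^d/d$. Below it, we construct changes under which the basic processes have exactly their null limit. Above it, we prove uniform consistency through a sharp bound on the size of the NNL in the cube.

We then ask how much a better treatment of ties can gain. A single MST reduces the requirement to order $2^d$. When $\epsilon\to0$, no choice between an MST and the NNL goes lower. For $\epsilon\le2^{-d/4}$, this is still the square of the optimal value $2^{d/2}$ given by (1). Finally, for $d\ge3$ the union scans on the NNL miss some fixed changes at every sample size. Proofs are in Supplements A–G.

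## 2 Notations and related existing works

We write $|x-y|$ for the Hamming distance and $|x|$ for the number of ones in $x$. The sample has $K$ distinct values. Value $u$ appears $m_u$ times, of which $n_{1u}(t)$ are at or before time $t$, and has degree $\deg_u$ in $C_0$. Throughout, $C_0$ is a function of the unordered sample. A pair $\{x,y\}$ is in the NNL if and only if no path through the observed values joins $x$ to $y$ with all steps shorter than $|x-y|$.

The averaging approach uses the symmetric matrix $W$ with zero diagonal and, for $i\ne j$,

$$W_{ij}=\begin{cases}2/m_u,& y_i=y_j=u,\\ 1/(m_um_v),& (y_i,y_j)=(u,v)\in C_0,\\ 0,&\text{otherwise.}\end{cases}$$

The union approach replaces the nonzero entries by 1. Let

$$R_1(t)=\sum_{i<j\le t}W_{ij},\quad R_2(t)=\sum_{t<i<j}W_{ij},\quad R_d=R_1-R_2,\quad R_w=R_1-\frac{t-1}{n-2}R_d.$$

Standardizing $R_w$ and $R_d$ under the permutation distribution gives $Z_w$ and $Z_d$, which we set to zero if the variance vanishes. Put $S=Z_w^2+Z_d^2$ and $M=\max(Z_w,|Z_d|)$.

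Fix $\delta\in(0,1/2)$ and $\alpha\in(0,1)$, and set $n_0=\lceil\delta n\rceil$ and $n_1=n-n_0$. The weighted, generalized and max-type tests reject when the maximum of $Z_w$, $S$ or $M$ over $n_0\le t\le n_1$ exceeds a critical value. The null limit found by Song and Chen (2022) is

$$Z_w^*(x)=\frac{\mathbb B_1\{\nu(x)^2\}}{\nu(x)},\qquad Z_d^*(x)=\frac{\mathbb B_2\{\nu(x)\}}{\nu(x)^{1/2}},\qquad \nu(x)=\frac{x}{1-x},$$

with independent Brownian motions $\mathbb B_1,\mathbb B_2$. The critical value is the upper $\alpha$ quantile under either the permutation distribution or this limit. For any of these tests, the worst-case power is

$$\beta=\inf\{\mathrm{pr}(\text{reject}):\ n_0\le\tau\le n_1,\ \mathrm{TV}(F_0,F_1)\ge\epsilon\}.$$

For the averaging approach, define the row sums and their centered versions by

$$r_i=\sum_jW_{ij}=2+\frac{\deg_u-2}{m_u}\quad(y_i=u),\qquad a_i=r_i-\bar r,\qquad r_*=\max_ir_i.$$

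Their mean is $\bar r=2+2(|C_0|-K)/n$. With $x_u=n_{1u}(t)/m_u-t/n$, Supplement A shows that, for $n\ge4$,

$$\Big|R_w(t)-ER_w(t)-\sum_um_ux_u^2-\sum_{(u,v)\in C_0}x_ux_v\Big|\le16K.\tag{2}$$

At $t=n/2$, the statistic of Chan et al. (2014) is $4\sum_um_ux_u^2-K$. The second sum in (2) carries the similarity information, and it can be negative.

For continuous data, Henze and Penrose (1999) proved consistency of the MST test, and Bhattacharya (2019) and Kanekar (2025) studied the local power of graph-based tests. Zhu and Chen (2024), Chu and Chen (2023) and Wu et al. (2026) developed the null theory further. For categorical data, Chen and Zhang (2013) observed in simulations that the union statistic can have low power. We know of no earlier detection boundary for the averaging or union statistics.

## 3 Detection boundaries

### 3.1 The averaging approach

In Theorems 3.1 and 3.3, $n,d\to\infty$, the size $\epsilon\in(0,1)$ may vary with $n$, and $C=C(\delta)$ is a constant. The statements hold for all three tests and both critical values.

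**Theorem 3.1.** *Let $C_0$ be the NNL.*

1. *If $n\epsilon^2\ge C\,3^d/d$, then $\beta\to1$.*
2. *If $n\epsilon^2=o(3^d/d)$ and $\limsup\epsilon<1$, then $\limsup\beta\le\alpha$.*

The first part rests on a combinatorial result. In the relative neighborhood graph of a set $V$ (Toussaint, 1980), $x$ and $y$ are joined unless some $w\in V$ is at distance less than $|x-y|$ from both. This graph contains the NNL.

**Theorem 3.2.** *The maximum number of edges in the NNL of a subset of $\{0,1\}^d$ is of exact order $3^d/d$. The same holds for the relative neighborhood graph.*

Call $C_0$ *admissible* if it contains an MST on the distinct values and is contained in the NNL. This covers every way of selecting one or several MSTs without using the time order.

**Theorem 3.3.**

1. *If $C_0$ is a spanning tree and $n\epsilon^2\ge C\,2^d$, then $\beta\to1$.*
2. *If $n\epsilon^2=o(2^d)$ and $\epsilon\to0$, then $\limsup\beta\le\alpha$ for every admissible choice of $C_0$.*

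The first parts are proved in Supplement C, and Theorem 3.2 in Supplement B. The second parts follow from Section 4.

**Remark 1.** For fixed $\epsilon$, Theorem 3.1 gives undetected changes as soon as $d-\log_3(n\log n)\to\infty$. The sample may then be larger than the whole sample space by an exponential factor in $d$.

**Remark 2.** Each edge in Theorem 3.2 spans a subcube containing no other point, so the edges form an antichain of subcubes. This gives only $O(3^d/\sqrt d)$, as in the bound of Chandra and Markowsky (1978) for prime implicants. Their lower bound of order $3^d/d$ uses the same layers of the cube as ours. We gain the remaining factor $\sqrt d$ by studying the distance to the set.

### 3.2 The union approach

**Proposition 3.4.** *Let $C_0$ be the NNL, $d\ge3$ and $\epsilon\in(0,1)$. There are $F_0,F_1$ with $\mathrm{TV}(F_0,F_1)=\epsilon$ such that, for all $n$ and $\tau$, the union matrix has the same distribution as under no change. With permutation critical values, $\beta\le\alpha$ for every $n$.*

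The proof, in Supplement C, finds two values that the union graph always merges. It is an instance of what Song (2026) calls representation blindness.

## 4 Changes that preserve the null limit

### 4.1 Asymptotic distributions of the stochastic processes

Let $\pi$ be a distribution on the cube. Let $\theta$ satisfy $\sum_u\pi_u\theta_u=0$ and $|\theta_u|\le\theta_*$ for a fixed $\theta_*<1$. Both $\pi$ and $\theta$ may depend on $n$. Consider

$$F_0=(1+\theta)\pi,\qquad F_1=(1-\theta)\pi,\qquad\tau\sim\mathrm{Bin}(n,1/2).\tag{3}$$

Then $\mathrm{TV}(F_0,F_1)=\sum_u\pi_u|\theta_u|$, and the unordered sample is distributed as $n$ independent draws from $\pi$. Write $\vartheta_i=\theta_{y_i}$. The following conditions on the averaging matrix involve only the unordered sample.

**Condition 4.1.** $r_*=o_p(\|W\|_F)$ and $r_*=o_p(\|a\|)$.

**Condition 4.2.** $\sum_{i,j}|\vartheta_i|W_{ij}^2=o_p(\|W\|_F^2)$ and $\sum_i|\vartheta_i|a_i^2=o_p(\|a\|^2)$.

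**Condition 4.3.** $\|W\vartheta\|+|\vartheta^TW\vartheta|=o_p(\|W\|_F)$ and $a^T\vartheta=o_p(\|a\|)$.

**Theorem 4.4.** *Assume Conditions 4.1–4.3. Given the unordered sample, $\{Z_w(\lfloor nx\rfloor),Z_d(\lfloor nx\rfloor)\}$ converges weakly, in probability, to $(Z_w^*,Z_d^*)$ on compact subintervals of $(0,1)$. This holds both under (3) and under permutation. For any critical value computed from the unordered sample, the rejection probabilities under (3) and under independent sampling from $\pi$ differ by $o(1)$.*

The proof is in Supplement D. The case $\theta=0$ is a functional limit theorem in the tradition of de Jong (1987) and Döbler et al. (2022). Our use of it is for $\theta\ne0$.

Since $\mathrm{pr}(n_0\le\tau\le n_1)\to1$, a model (3) with $\mathrm{TV}\ge\epsilon$ that satisfies the conditions gives $\limsup\beta\le\alpha$. We now construct two such models.

Put $\lambda=n\epsilon^2$. As $\beta$ is nondecreasing in $\epsilon$, we may replace $\lambda$ by $\max\{\lambda,\min(d,\sqrt n)\}$ and so assume $\lambda\to\infty$. We specify $\pi$ by the expected counts $n\pi_u$. Unused coordinates, and unspecified values of $\theta$, are zero.

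In both models two *heavy* values have expected counts $n'/2$ each, where $n'\sim n$ is the count left over by the other values. They have $\theta=\pm\epsilon'$ with $\epsilon'=\epsilon n/n'$, which ensures $\mathrm{TV}\ge\epsilon$. Rare values cancel their contribution to (2).

### 4.2 An alternative for the nearest neighbor link

Let

$$L_j=\binom{3j}{j},\qquad\Delta_j=\binom{2j}{j},\qquad N_j=L_j\Delta_j\asymp27^j/j.$$

Let $l$ be the least integer with $N_l\ge4\lambda$. Because $6\le N_{j+1}/N_j\le27$ and $\lambda=o(3^d/d)$, we can choose $k\le(d-2)/3$ with $\omega=N_k/\lambda\to\infty$ and $\omega\le k$. Then $N_l\asymp\lambda$ and $l\sim k$. Put $j=k-l$ and $\mu=\Delta_l/\sqrt\omega$. The support lies in $\{0,1\}^{3k+2}$.

| Set | Values | Expected count | $\theta$ |
|---|---|---|---|
| $\mathcal V$ | at most $k$ or at least $2k+2$ ones | $k^2$ | 0 |
| $\mathcal N$ | $(1,0,x)$, $x\in\{0,1\}^{3k}$ with $k$ or $2k$ ones | 1 | 0 |
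| $\mathcal P_+$ | $(0,1,1^j0^{2j},x)$, $x\in\{0,1\}^{3l}$ with $l$ ones | $\mu$ | $c$ |
| $\mathcal P_-$ | $(0,1,1^{2j}0^j,x)$, $x\in\{0,1\}^{3l}$ with $2l$ ones | $\mu$ | $-c$ |

The all-zero and all-one vectors in $\mathcal V$ are exceptions: they are the heavy values. Set

$$c^2=\frac{n'\epsilon'^2}{N_l+2L_l-2L_l\mu}\le\frac14+o(1).\tag{4}$$

The set $\mathcal V$ controls the shape of the NNL. The set $\mathcal P=\mathcal P_+\cup\mathcal P_-$ cancels the signal. The set $\mathcal N$ supplies enough variance to hide the error in this cancellation.

**Proposition 4.5.** *Under the assumptions of Theorem 3.1(2), this model satisfies Conditions 4.1–4.3.*

### 4.3 An alternative for every admissible graph

Choose $k\le d-2$ with $\lambda=o(2^k)$ and $2^k=o(n)$. This is possible because $\epsilon\to0$ and $\lambda=o(2^d)$.

We use a shortened extended Hamming code. Index $k$ coordinates by $0,\ldots,k-1$. For each $0<j<k$ that is not a power of two, take the word with ones at $0,\,2^i,\,j-2^i,\,j$, where $2^i<j<2^{i+1}$. These words are linearly independent modulo 2, so their span $\mathcal H$ has even size $J=2^{k-1-\lceil\log_2k\rceil}\asymp2^k/k$.

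Every word of $\mathcal H$ has even weight, and the binary expansions of its positions sum to zero modulo 2. Hence the minimum distance is at least 4. The generators have weight 4, so some set $\mathcal T\supset\mathcal H$ with $|\mathcal T|\le4J$ is connected by unit steps. Choose signs $\sigma_h$, $h\in\mathcal H$, that sum to zero.

| Type | Values | Expected count | $\theta$ |
|---|---|---|---|
| center | $(h,0,0)$, $h\in\mathcal H$ | $2k/5$ | $\sigma_hc/10$ |
| leaf of $h$ | $(x,0,0)$, $x$ at distance 1 from $h$ | $1/10$ | $-\sigma_hc$ |
| link | $(h,1,0)$, $h\in\mathcal H$ | $k$ | 0 |
| base | $(x,1,1)$, $x\in\mathcal T$ | $k$ | 0 |

Two of the base values are instead heavy. With $q=1-\{1-1/(10n)\}^n$, set

$$c^2=\frac{n'\epsilon'^2}{kJ(1.1q-0.104)+J/100}.\tag{5}$$

Since $1.1(1-e^{-1/10})>0.1045$, we have $c^2\asymp\lambda/2^k\to0$.

**Proposition 4.6.** *Under the assumptions of Theorem 3.3(2), this model satisfies Conditions 4.1–4.3 for every admissible $C_0$.*

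The two propositions are proved in Supplements E and F.

## 5 A change in the density of random networks

The tuning in Section 4 is needed to defeat the generalized test, which also responds to negative values of $Z_w$. The other two tests already fail in the example of Section 1.2.

**Proposition 5.1.** *Let $d=3k\to\infty$, and let $F_0$ and $F_1$ be uniform on the vectors with $k$ and $2k$ ones. Let $n$ be even, $\tau=n/2$ and $k^2L_k\le n\le\delta N_k/2$. For the averaging approach on the NNL, the power of the weighted test tends to zero, and the power of the max-type test is at most $\alpha+o(1)$.*

Here a change could be seen by counting the edges of the first and last networks. The proof is in Supplement G.

## 6 Discussion

The NNL removes the arbitrary choice of an MST, but gives full weight to every tied edge. Our results measure the worst-case cost of doing so, and the most that another admissible graph can recover when $\epsilon\to0$. They do not contradict the good performance seen when similar values change in the same direction.

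Theorem 3.3(2) does not cover fixed $\epsilon$. We also do not treat the changed-interval scans, denser graphs than the NNL, or the sharp constants in the boundaries.

## Supplement A. Basic identities

Let $\kappa_i=a_i/(n-2)+\bar r/\{2(n-1)\}$. Define $B_{ii}=0$ and $B_{ij}=W_{ij}-\kappa_i-\kappa_j$ for $i\ne j$. Then $B\mathbf 1=0$, so $B$ is orthogonal to $W-B$ and $\|B\|_F\le\|W\|_F$. For $n\ge4$,

$$\max_i|\kappa_i|\le3r_*/n,\qquad\sum_i|\kappa_i|\le5\bar r\le15K.\tag{6}$$

Let $g$ indicate the first $t$ observations. Then $R_1=\frac12g^TBg+(t-1)\kappa^Tg$, and $R_d-a^Tg$ is invariant under permutation. Therefore

$$R_w-ER_w=\tfrac12g^TBg,\qquad R_d-ER_d=a^Tg.\tag{7}$$

In the square of $\sum_{i<j}B_{ij}g_ig_j$, the pairs of terms sharing two, one and no indices have total coefficients $\Sigma$, $-2\Sigma$ and $\Sigma$, where $\Sigma=\|B\|_F^2/2$. Thus

$$\mathrm{var}(R_w)=\frac{t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)}\,\Sigma,\qquad\mathrm{var}(R_d)=\frac{t(n-t)}{n(n-1)}\|a\|^2.\tag{8}$$

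In particular, $\mathrm{var}(R_w)\le\|W\|_F^2/2\le2K+|C_0|$.

With $\tilde g=g-(t/n)\mathbf 1$, we have

$$\tfrac12g^TBg=\tfrac12\tilde g^TW\tilde g+\sum_i\kappa_i\tilde g_i^2,\qquad \tfrac12\tilde g^TW\tilde g=\sum_um_ux_u^2+\sum_{(u,v)\in C_0}x_ux_v-\sum_i\frac{\tilde g_i^2}{m_{y_i}}.$$

The last sum is at most $K$. Together with (6), this proves (2).

## Supplement B. Proof of Theorem 3.2

*Lower bound.* Let $k=\lfloor d/3\rfloor$, and take all vectors in $\{0,1\}^{3k}$ with $k$ or $2k$ ones. The two layers are at distance $k$. Hence each of the $N_k\asymp3^d/d$ pairs with $x\le y$ coordinatewise, one from each layer, is in the NNL.

*Upper bound.* We count the edges of the relative neighborhood graph of $V$. Let $f(z)=\min_{w\in V}|z-w|$. For an edge $e=\{x,y\}$ of length $r$, let $I_e$ be the smallest subcube containing it. We claim that

$$f(z)=\min(|z-x|,|z-y|)\qquad(z\in I_e).\tag{9}$$

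Suppose that $j=|z-x|\le r/2$ and that $|z-w|<j$ for some $w\in V$. Then $|w-x|<2j\le r$ and $|w-y|<j+(r-j)=r$, a contradiction. This proves (9). In particular $I_e\cap V=\{x,y\}$, so different edges have different subcubes.

Choose $z$ uniformly from the cube. Independently, let $A$ contain each coordinate with probability $1/3$. The subcube $I$ through $z$ with free coordinates $A$ is uniform over all $3^d$ subcubes, and $z$ is uniform on $I$ given $I$. By Hoeffding's inequality, at most $3^de^{-d/72}$ edges have length below $d/4$.

Let $\mathcal B$ be the event that $I=I_e$ for an edge of length $r\ge d/4$ and that $r/4\le f(z)<r/2$. By (9), for large $d$,

$$\mathrm{pr}(\mathcal B)\ge\tfrac12\,3^{-d}\,\#\{\text{edges of length at least }d/4\}.$$

It remains to show that $\mathrm{pr}(\mathcal B)=O(1/d)$.

Let $D(z)$ be the set of coordinates whose flip decreases $f$. Let $\mathcal A(z)$ be the family of minimal subsets of $D(z)^c$ whose joint flip takes $z$ into $V$. This is an antichain determined by $z$.

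On $\mathcal B$, let $x$ be the endpoint nearer to $z$, and put $j=f(z)$. By (9), flipping a coordinate of $A$ towards $x$ decreases $f$. Flipping one towards $y$ gives the value $\min(j+1,r-j-1)\ge j$. Thus $A\cap D(z)$ is the set where $z$ differs from $x$, and $A\setminus D(z)$ is the set where it differs from $y$. Since $I_e\cap V=\{x,y\}$ and $j>0$, it follows that

$$|A\cap D(z)|=f(z),\qquad A\setminus D(z)\in\mathcal A(z).\tag{10}$$

Also, both $D(z)$ and $D(z)^c$ have at least $d/16$ elements.

Fix a $z$ with this last property. The two events in (10) are then independent. The largest probability of a $\mathrm{Bin}(m,1/3)$ variable is $O(m^{-1/2})$, so the first event has probability $O(d^{-1/2})$.

For the second we use the inequality of Lubell (1966): an antichain $\mathcal A$ on $m$ elements satisfies $\sum_{A'\in\mathcal A}\binom m{|A'|}^{-1}\le1$. It bounds the probability of $\mathcal A(z)$ by the largest binomial probability, which is again $O(d^{-1/2})$. Hence $\mathrm{pr}(\mathcal B)=O(1/d)$. ∎

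## Supplement C. Upper bounds and the union approach

**Proofs of Theorems 3.1(1) and 3.3(1).** Suppose that $K$ and $|C_0|$ never exceed a number $\mathcal E\to\infty$. We may take $\mathcal E=2^d$ for trees and, by Theorem 3.2, $\mathcal E=O(3^d/d)$ for the NNL. We show that $n\epsilon^2\ge72\mathcal E/\delta^2$ suffices.

Let $p=\tau/n$, so that $p(1-p)\ge\delta/2$. Let $\hat F_0,\hat F_1$ be the empirical distributions of the two segments. Apply Chebyshev's inequality to a set attaining the total variation distance. It gives $\|\hat F_0-\hat F_1\|_1\ge\epsilon$ with probability at least $1-2/(\delta n\epsilon^2)$.

At $t=\tau$ we have $m_ux_u=np(1-p)\{\hat F_0(u)-\hat F_1(u)\}$. On the event above,

$$\sum_um_ux_u^2\ge\frac1n\Big(\sum_um_u|x_u|\Big)^2\ge\frac{\delta^2n\epsilon^2}{4}\ge18\mathcal E.$$

By (2), $R_w(\tau)-ER_w(\tau)\ge\mathcal E$. By (8), $Z_w(\tau)\ge(\mathcal E/3)^{1/2}\to\infty$. So all three scan statistics diverge.

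It remains to bound the permutation critical values. Under permutation, the average of $B_{ij}$ over pairs later than $t$, and that of $a_i$ over indices later than $t$, are martingales in $t$. Since $B\mathbf 1=0$ and $a^T\mathbf 1=0$, these averages are

$$\frac{g^TBg}{(n-t)(n-t-1)}\qquad\text{and}\qquad-\frac{a^Tg}{n-t}.$$

For large $n$, the denominators and the variances in (8) vary by bounded factors on $[n_0,n_1]$. Doob's inequality bounds $E\max_tS(t)$ by a constant depending only on $\delta$. Markov's inequality then bounds all three critical values. ∎

**Proof of Proposition 3.4.** Let $u=(1,0,0,\ldots,0)$ and $v=(0,1,0,\ldots,0)$. Let $P$ be any distribution on nonzero vectors whose first two coordinates vanish. Let $F_0$ put mass $\epsilon$ on $u$, let $F_1$ put mass $\epsilon$ on $v$, and let both distribute the remaining mass as $P$.

Every $w$ in the support of $P$ has $|w-u|=|w-v|\ge2=|u-v|$. So $u$ and $v$ are adjacent in the NNL whenever both appear.

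Now replace every $v$ by $u$. All distances other than $|u-v|$ are preserved. Paths project to the merged set, and simple paths there lift back with the same step lengths. By the path description of the NNL, all other adjacencies are unchanged. The union matrix is therefore unchanged, and the modified sequence is an independent sample from $F_0$. ∎

## Supplement D. Proof of Theorem 4.4

To generate (3), draw the values independently from $\pi$. Given the values, draw independent times $U_i$ with distribution functions

$$G_i(s)=s+\vartheta_i\psi(s),\qquad\psi(s)=\min(s,1-s),$$

and sort by time. Unconditionally the times are uniform, and the change occurs after $\tau=\#\{i:U_i\le1/2\}$ observations. The permutation distribution is obtained by setting $\vartheta=0$.

*Step 1: centering.* We have $\|W\|_{\rm op}\le r_*$ and

$$W-B=\kappa\mathbf 1^T+\mathbf 1\kappa^T-2\,\mathrm{diag}(\kappa).$$

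By (6), $\|W-B\|_F\le6r_*$. Also $\mathbf 1^T\vartheta=O_p(\sqrt n)$. Condition 4.3 and $\|a\|\le\sqrt n\,r_*$ then give $\kappa^T\vartheta=O_p(r_*/\sqrt n)$. Hence $\|(W-B)\vartheta\|$ and $\vartheta^T(W-B)\vartheta$ are $O_p(r_*)$.

Rescale so that $\|B\|_F^2=2$ and $\|a\|=1$, and put $b_i^2=\sum_jB_{ij}^2$. The conditions show that

$$\|B\|_{\rm op},\quad\max_i|a_i|,\quad\sum_i|\vartheta_i|(b_i^2+a_i^2),\quad\|B\vartheta\|,\quad\vartheta^TB\vartheta,\quad a^T\vartheta,\quad\mathbf 1^T\vartheta/n\tag{11}$$

all tend to zero in probability. Passing to subsequences and conditioning on the values, we treat them as deterministic. Note that $\sum_ib_i^4\le2\|B\|_{\rm op}^2$.

*Step 2: martingale limit.* Work on $[0,1-\eta]$ for a fixed $\eta>0$, where $1-G_i\ge(1-\theta_*)\eta$. Put $g_i(s)=1\{U_i\le s\}$ and

$$X_i=\frac{g_i-G_i}{1-G_i},\qquad\nu_i=\frac{G_i}{1-G_i}.$$

The $X_i$ are independent, uniformly bounded, centered martingales. They satisfy $EX_i^2=\nu_i$ and $d\langle X_i\rangle=\gamma_i\,ds$, where $\gamma_i=(1-X_i)\nu_i'$. Moreover, $\nu_i-\nu$ and $\nu_i'-\nu'$ are $O(|\vartheta_i|)$.

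The martingales $Q=\frac12X^TBX$ and $\Lambda=a^TX$ have

$$\langle Q\rangle'=\sum_i(BX)_i^2\gamma_i,\qquad\langle\Lambda\rangle'=\sum_ia_i^2\gamma_i,\qquad\langle Q,\Lambda\rangle'=\sum_ia_i(BX)_i\gamma_i.$$

Since $B_{ii}=0$, the variables $(BX)_i$ and $\gamma_i$ are independent. By (11), the three means are $2\nu\nu'+o(1)$, $\nu'+o(1)$ and 0.

Expanding directly, the second sum has variance $O(\max_ia_i^2)$. The third has variance $O(\|B\|_{\rm op}^2+\sum_ia_i^2b_i^2)=O(\|B\|_{\rm op}^2)$. Resampling $X_j$ changes the first sum by at most a constant times

$$(BX)_j^2+\Big|\sum_iB_{ji}\gamma_i(BX)_i\Big|+b_j^2.$$

Since $E(BX)_j^4=O(b_j^4)$, the Efron–Stein inequality bounds its variance by

$$O\Big(\sum_jb_j^4+\|B\|_{\rm op}^2E\|BX\|^2\Big)=O(\|B\|_{\rm op}^2).$$

These bounds are uniform in $s$. Thus $\langle Q\rangle\to\nu^2$, $\langle\Lambda\rangle\to\nu$ and $\langle Q,\Lambda\rangle\to0$ in probability. The expected sum of the fourth powers of the jumps of $Q$ and $\Lambda$ is $O(\sum_ib_i^4+\sum_ia_i^4)\to0$.

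We apply Ethier and Kurtz (1986, Theorem 7.1.4). It gives weak convergence to a continuous Gaussian martingale when the predictable covariations are continuous and converge in probability to continuous deterministic limits, and the largest jump tends to zero in mean square. Hence

$$(Q,\Lambda)\Rightarrow\{\mathbb B_1(\nu^2),\mathbb B_2(\nu)\}.$$

*Step 3: removing the change.* With $\Theta=\mathrm{diag}(\vartheta)$,

$$g=s\mathbf 1+\psi\vartheta+(1-s)X-\psi\Theta X.$$

So $\frac12g^TBg-(1-s)^2Q$ is a combination, with bounded coefficients, of the constant $\vartheta^TB\vartheta$ and the martingales

$$X^T\Theta BX,\quad X^T\Theta B\Theta X,\quad X^TB\vartheta,\quad X^T\Theta B\vartheta.$$

Their second moments are $O(\sum_i\vartheta_i^2b_i^2+\|B\vartheta\|^2)\to0$. By Doob's inequality the difference is uniformly $o_p(1)$. The same holds for $a^Tg-(1-s)\Lambda=\psi(a^T\vartheta-a^T\Theta X)$.

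The average of the $G_i$ tends uniformly to $s$, so $\max_t|U_{(t)}-t/n|=o_p(1)$. Evaluating at $s=U_{(t)}$ and using (7) and (8) gives the stated limit. The argument applies also when $\vartheta=0$.

*Step 4: critical values.* Each limiting process is its value at $1/2$ times a positive continuous function, plus an independent process. Given the rest, $\max Z_w^*$ is strictly increasing in $Z_w^*(1/2)$. Likewise, $\max(Z_d^*)^2$ and $\max\{(Z_w^*)^2+(Z_d^*)^2\}$ are strictly convex in $Z_d^*(1/2)$.

All three limiting scan statistics therefore have continuous distribution functions. So the conditional distribution functions converge uniformly, under both (3) and permutation. This proves the last assertion. ∎

## Supplement E. Proof of Proposition 4.5

Here and in Supplement F, the Efron–Stein inequality is used in the following form.

**(ES)** If replacing one observation changes a statistic by at most $b$, and only when the old or new value is in a set $A$, then its variance is at most $b^2n\pi(A)$.

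Direct calculation also gives, with sums over observed values,

$$\tfrac12\vartheta^TW\vartheta=\|\vartheta\|^2-\sum_u\theta_u^2+\sum_{(u,v)\in C_0}\theta_u\theta_v,\tag{12}$$

$$\|W\vartheta\|^2\le8\|\vartheta\|^2+2\sum_u\frac1{m_u}\Big(\sum_{v:(u,v)\in C_0}\theta_v\Big)^2,\tag{13}$$

$$a^T\vartheta=\sum_u(\deg_u-2)\theta_u-(\bar r-2)\mathbf 1^T\vartheta.\tag{14}$$

Write $L,\Delta,N$ for $L_k,\Delta_k,N_k$. Both $\Delta$ and $L/\Delta$ grow exponentially in $k$, and $|\mathcal V|=O(L)$. The values that are not heavy have total expected count $O(k^2L)+2N_l/\sqrt\omega=o(\lambda)$. This confirms $n'\sim n$ and the bound in (4).

By (4), $E\|\vartheta\|^2=c^2(N_l+2L_l)=O(\lambda)$. Hence $\mathbf 1^T\vartheta$ and $\|\vartheta\|^2-E\|\vartheta\|^2$ are $O_p(\sqrt\lambda)$.

*The graph.* There are $e^{O(k)}$ values in $\mathcal V\cup\mathcal P$, each with expected count at least $k^2$. By Chernoff's bound, with probability tending to one each attains half its expected count. We work on this event.

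The observed values with at most $k+1$ ones are connected by unit steps, and so are those with at least $2k+1$ ones. These two sets are at distance $k$. The NNL therefore consists of the pairs at distance 1 and the *long edges*, which join $x\le y$ with $|x|=k+1$ and $|y|=2k+1$.

The first two coordinates prevent long edges between $\mathcal N$ and $\mathcal P$. A value in $\mathcal P$ has $\Delta_l$ long edges, and a value in $\mathcal N$ has at most $\Delta$. Each has exactly $k+1$ other neighbors, all in $\mathcal V$ and none heavy. Consequently $r_*=O(\Delta)$ and $|C_0|=O(N)$. Since $n\ge\lambda$,

$$|\bar r-2|=O(\omega),\qquad n(\bar r-2)^2=O(\omega N).$$

*Condition 4.1.* Let $Y$ count the long edges in $\mathcal N$ whose endpoints each appear exactly once. Then $EY\sim e^{-2}N$, and (ES) gives $\mathrm{var}(Y)\le8L\Delta^2=o(N^2)$. So $\|W\|_F^2\ge Y\ge N/10$ with probability tending to one.

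Over the at most $2L$ values of $\mathcal N$ that appear once, the sum of $\deg_u-2$ is at least $2Y$. By the Cauchy–Schwarz inequality,

$$\|a\|^2=\sum_u\frac{(\deg_u-2)^2}{m_u}-n(\bar r-2)^2\ge\frac{2Y^2}{L}-O(\omega N)\ge\frac{N\Delta}{100}.$$

Since $\Delta^2=o(N)$, the condition holds.

*Condition 4.2.* If $\theta_u\ne0$, then $\deg_u/m_u=O(\sqrt\omega)$. Hence

$$\sum_{i,j}|\vartheta_i|W_{ij}^2\le\sum_{\theta_u\ne0}\Big(4+\frac{\deg_u}{m_u}\Big)=O(L\sqrt\omega)=o(N),$$

$$\sum_i|\vartheta_i|a_i^2\le2\sum_{\theta_u\ne0}\frac{(\deg_u-2)^2}{m_u}+2n(\bar r-2)^2=O(\omega N)=o(N\Delta).$$

*Condition 4.3.* By (12) and (4),

$$\tfrac12\vartheta^TW\vartheta=\|\vartheta\|^2-E\|\vartheta\|^2-2\epsilon'^2=O_p(\sqrt\lambda)=o_p(\sqrt N).$$

In the sum in (13), the values in $\mathcal P$ contribute $O(L_l\Delta_l^2/\mu)=O(N/\sqrt\omega)$. Each value in $\mathcal V$ contributes $O(1)$, and those in $\mathcal N$ contribute nothing. So $\|W\vartheta\|^2=o_p(N)$.

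The sum in (14) vanishes, because $\mathcal P_+$ and $\mathcal P_-$ have equal sizes and degrees, and the two heavy values have equal degrees. Thus $a^T\vartheta=O_p(\omega\sqrt\lambda)=o_p(\|a\|)$. ∎

## Supplement F. Proof of Proposition 4.6

The values that are not heavy have total expected count $O(2^k)=o(n)$. Again $E\|\vartheta\|^2=O(\lambda)$, so $\mathbf 1^T\vartheta$ and $\|\vartheta\|^2-E\|\vartheta\|^2$ are $O_p(\sqrt\lambda)$.

All links and base values appear with probability at least $1-5Je^{-k}\to1$, and we work on this event. The number $J_0$ of missing centers has mean at most $Je^{-2k/5}$. Call a quantity *negligible* if it is at most $1+J_0$ times a fixed power of $k$. Since $2e^{-2/5}<\sqrt2$, negligible quantities are $o_p(2^{k/2})$.

*The graph.* Call an observed leaf an *orphan* if its center is missing. In the graph of unit distances on the observed values, the orphans are isolated and all other values form one component. Every orphan is at distance 2 from its link. So the NNL consists of the unit edges and some edges of length 2 with an orphan as an endpoint. All degrees are at most $(k+2)^2$, and the number of edges of length 2 is negligible.

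The unit edges at a center join it to its link and its observed leaves. These are bridges of the unit-distance graph, so they belong to every MST and to every admissible $C_0$. It follows that $|C_0|=O_p(2^k)$ and $\bar r-2=o_p(1)$.

*Conditions 4.1 and 4.2.* By (ES), the numbers of leaves appearing exactly once and exactly twice are both of order $2^k$, with probability tending to one. Each leaf appearing twice contributes at least 2 to $\|W\|_F^2$. All but a negligible number of those appearing once have degree one, and so have $r_i=1$ and $a_i=-1+o_p(1)$.

Thus $\|W\|_F^2$ and $\|a\|^2$ are at least of order $2^k$, while $r_*=O(k^2)$. This gives Condition 4.1. Condition 4.2 holds because $\max_u|\theta_u|\to0$.

*Condition 4.3.* Let $\ell_h$ be the number of observed leaves of $h$, so that $E\ell_h=kq$. By (12), up to a negligible term,

$$\tfrac12\vartheta^TW\vartheta=\|\vartheta\|^2-\frac{c^2J}{100}-1.1\,c^2\sum_h\ell_h.$$

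Since $E\|\vartheta\|^2=n'\epsilon'^2+0.104\,c^2kJ$, the right side has mean zero by (5). Its variance is $O(\lambda)$ by (ES). Hence $\vartheta^TW\vartheta=o_p(2^{k/2})$.

In the sum in (13), the heavy values and the edges of length 2 have a negligible effect. Apart from this, the leaves and links contribute $O(c^22^k)=O(\lambda)$, and the base contributes nothing. For a center $u$,

$$E\frac{1\{m_u>0\}}{m_u}\le E\frac2{m_u+1}\le\frac5k,$$

so the centers contribute $O_p(c^2kJ)=O_p(\lambda)$. Therefore $\|W\vartheta\|^2=o_p(2^k)$.

Finally, up to a negligible term, the sum in (14) is

$$\sum_h\sigma_hc\{(\ell_h-1)/10+\ell_h\}=1.1\,c\sum_h\sigma_h\ell_h.$$

This has mean zero, and variance $O(c^22^k)=O(\lambda)$ by (ES). Thus $a^T\vartheta=o_p(2^{k/2})$. ∎

## Supplement G. Proof of Proposition 5.1

Write $L,\Delta,N$ as in Supplement E, and let $m=n/(2L)\ge k^2/2$. Chernoff's bound gives $\max_u|m_u/m-1|=o_p(1)$ over both layers. When all values appear and $k\ge3$, the NNL consists of the $N$ inclusion pairs between the layers and the $2k^2L$ pairs at distance 2 within them. It is regular.

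*The weighted test.* Let $t\le n/2$ and $p=t/n\ge\delta$. The case $t>n/2$ is symmetric. In the upper layer $x_v=-p$. In the lower layer,

$$\sum_ux_u=\{1+o_p(1)\}\,t/m-Lp=\{1+o_p(1)\}Lp,$$

uniformly in $t$. The inclusion pairs therefore contribute $-\{1+o_p(1)\}Np^2$ to (2). Also $\sum_um_ux_u^2\le np\le Np^2/2$, and the remaining terms are $O(k^2L)=o(N)$.

As $\mathrm{var}(R_w)=O(N)$, we get $\max_tZ_w(t)\to-\infty$ in probability. The permutation critical value is at least $-(1-\alpha)^{-1/2}$, by Chebyshev's inequality for $Z_w(n/2)$. So the power tends to zero.

*The max-type test.* With probability tending to one, $\max M=\max|Z_d|$. By regularity, $a_i$ is a fixed multiple of $1/m_{y_i}-1/m$, so it sums to zero over each half. Pearson's statistic for a layer has mean $L-1$ and variance at most $2L$. It follows that the sum of $(1/m_{y_i}-1/m)^2$ over each half is $\{1+o_p(1)\}L/m^2$, while each term is $o_p(m^{-2})$.

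We use Billingsley (1968, Theorem 24.1): the partial sums of a randomly permuted array with sum zero, unit sum of squares and vanishing largest entry converge to a Brownian bridge. Given the counts, the two halves are in independent random orders. So $a^Tg/\|a\|$ converges to a Brownian bridge conditioned to vanish at $1/2$. Under permutation it converges to the unconditioned bridge, which is the conditioned one plus an independent Gaussian process.

By the inequality of Anderson (1955), translating a centered Gaussian process cannot increase the probability of a symmetric convex set. Thus the limit of $\max|Z_d|$ is stochastically no larger than $\max|Z_d^*|$. Since $M\ge|Z_d|$, either critical value is asymptotically at least the upper $\alpha$ quantile of $\max|Z_d^*|$. The power is therefore at most $\alpha+o(1)$. ∎
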